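# Estimating Heterogeneous Treatment Effects: Optimal Mutual Information Bounds and Matching Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for heterogeneous treatment effects (HTE) learned from observational data must account for selection bias. For general treatment spaces, Guo et al. (2023) bound the estimation error by the factual error and the square root of the mutual information between covariates and treatment. We determine the best possible bound in these quantities. For every treated fraction, factual error and information level, we give an exact formula for the worst-case error. We also prove a closed-form bound whose three constants cannot be lowered. It improves on the best generic change of measure at first order, and it has no square-root term when half of the population is treated. Finally, we treat smooth dose responses with a small or absent control group, where the earlier bound diverges, and find the sharp exponents of both the factual error and the mutual information.

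## 1. Introduction

Choosing a drug, a dose or a policy for a particular individual requires knowing how its effect varies across a population. Such heterogeneous treatment effects are often learned from observational records. In the Neyman-Rubin model (Rubin, 2005), each record reveals one potential outcome, and which one it reveals depends on the covariates. Because of this *selection bias*, a predictor can fit the observed outcomes well and still estimate effects poorly.

Learning bounds quantify how large this failure can be. For binary treatments, Shalit et al. (2017) control the precision in estimation of heterogeneous effect (PEHE) by factual errors and an integral probability metric. Guo et al. (2023) reach general treatment spaces through mutual information (MI). In the notation of Section 2, with outcomes and predictions bounded by $B$ and $\pi=\mathbb P[T\ne0]\in(0,1)$, their Theorem 3.2 reads

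$$
\epsilon_{\rm PEHE}[f]\le\frac{1}{\pi(1-\pi)}\Big(\epsilon_{\rm F}[f]+4B^2\sqrt{2\,{\rm MI}(\mathbf X;T)}\Big).\tag{1}
$$

Later bounds for continuous treatments and stochastic representations keep the same square-root term (Kazemi & Ester, 2024; Tang et al., 2026).

Two questions remain. First, the true price of selection bias is unknown. The proof of (1) applies Cauchy's inequality and then Pinsker's inequality. Stronger changes of measure can replace the second step (Seeger, 2002; Liu et al., 2026), but even the best one gives a loose result, because the two steps are tight on different examples. Second, (1) diverges as $\pi\to1$. It therefore says nothing when the dose has a continuous distribution.

We answer both questions. Our contributions are the following:

- We prove a closed-form bound with optimal constants (Theorem 3.2). At $\pi=1/2$ it replaces $\sqrt{2\,{\rm MI}}$ in (1) by $4\,{\rm MI}$ and leaves everything else unchanged.
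- We compute the exact worst-case PEHE at every parameter value (Theorem 3.5). No bound in terms of the same quantities can be smaller, and no post-processing of the predictor can lower this worst case (Corollary 3.7).
- We extend the theory to $\pi=1$ under smoothness in the dose alone, with matching upper and lower bounds (Theorem 4.2). For a scalar dose with Lipschitz responses, the sharp order is $\epsilon_{\rm F}^{2/3}+{\rm MI}$.

## 2. Preliminaries

Let the covariate space $\mathcal X$ and the treatment space $\mathcal T$ be standard Borel, with $0\in\mathcal T$ denoting control. Write $Y_t$ for the potential outcome under $t$, and let $m(\mathbf x,t)=\mathbb E[Y_t\mid\mathbf X=\mathbf x]$. A predictor $f$ estimates the effect $m(\mathbf x,t)-m(\mathbf x,0)$ by $f(\mathbf x,t)-f(\mathbf x,0)$. Both $f$ and $m$ are jointly measurable. We put

$$
\pi=\mathbb P[T\neq0]>0,\qquad q=1-\pi,\qquad \nu=\mu_{T\mid T\ne0},
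$$

so the treatment marginal is $\mu_T=q\delta_0+\pi\nu$. Logarithms are natural, and ${\rm MI}(\mathbf X;T)={\rm KL}(\mu_{\mathbf X,T}\,\|\,\mu_{\mathbf X}\otimes\mu_T)$.

**Definition 2.1** (Hill, 2011; Guo et al., 2023)**.** With $e=f-m$, the *generalized PEHE* and the *factual error* are

$$
\epsilon_{\rm PEHE}[f]=\mathbb E_{\mu_{\mathbf X}}\mathbb E_{\nu}\big[(e(\mathbf X,T)-e(\mathbf X,0))^2\big],\qquad
\epsilon_{\rm F}[f]=\mathbb E_{\mu_{\mathbf X,T}}\big[e(\mathbf X,T)^2\big].
$$

**Assumption 2.2.** (*Bounded Residual*) $|f-m|\le D$ for a constant $D>0$, and ${\rm MI}(\mathbf X;T)<\infty$.

An *instance* is a population together with a predictor satisfying this assumption. We call $u_{\mathbf x}=e(\mathbf x,\cdot)/D$ the *residual curve* of unit $\mathbf x$.

*Remark 2.3.* The setting of (1) corresponds to $D=2B$. Every residual bounded by $2B$ occurs there, by taking $f=-m=e/2$. Strong ignorability, meaning unconfoundedness and overlap, is needed to identify $m$, but our upper bounds do not use it. All our lower-bound instances satisfy it: they have $Y_t=m(\mathbf X,t)$, and each conditional treatment law has a strictly positive density with respect to $\mu_T$.

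## 3. Optimal Mutual Information Bounds for HTE

We first give a closed-form bound and then the exact one. Consequences for learning algorithms and representations follow. Throughout this section $0<\pi<1$.

**Definition 3.1.** The *imbalance* between the treated and control groups is

$$
\rho=\frac{|1-2\pi|}{\max\{\pi,1-\pi\}}\in[0,1).
$$

**Theorem 3.2** (Mutual Information Bound with Optimal Constants)**.** *Every instance satisfies*

$$
\epsilon_{\rm PEHE}[f]\le\frac1{\pi(1-\pi)}\Big(\epsilon_{\rm F}[f]+\rho D\sqrt{2\,\epsilon_{\rm F}[f]\,{\rm MI}(\mathbf X;T)}+4D^2\,{\rm MI}(\mathbf X;T)\Big).\tag{2}
$$

*Conversely, fix $\pi$, and suppose that (2) holds for all instances when the coefficients $(1,\rho,4)$ are replaced by nonnegative constants $(c_1,c_2,c_3)$. Then:*

1. *$c_1\ge1$;*
2. *if $c_1=1$, then $c_2\ge\rho$;*
3. *if $\pi=1/2$ and $(c_1,c_2)=(1,0)$, then $c_3\ge4$.*

*Proof.* See Appendix A.2. □

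*Remark 3.3.* Take $D=1$, write $\epsilon=\epsilon_{\rm F}[f]$ and $I={\rm MI}(\mathbf X;T)$, and let $N=\mathbb E_{\mu_{\mathbf X}\otimes\mu_T}[e^2]$. Cauchy's inequality gives $\pi q\,\epsilon_{\rm PEHE}\le N$. The best bound on $N$ that uses only the KL divergence between two arbitrary measures is ${\rm KL}({\rm Ber}(\epsilon)\,\|\,{\rm Ber}(N))\le I$ (see Seeger, 2002; Liu et al., 2026). These known tools already give an upper bound of order $(\epsilon+I)/(\pi q)$, which we do not claim as new. Table 1 shows what Theorem 3.2 adds. Its coefficient of $\sqrt I$ is strictly smaller whenever $0<\epsilon<1-\rho^2$, and it is zero for balanced groups.

*Table 1.* Upper bounds on $\pi q\,\epsilon_{\rm PEHE}-\epsilon$. The expansion in the second row is for fixed $\epsilon\in(0,1)$ and $I\to0$.

| Argument | Bound |
|---|---|
| Pinsker (Guo et al., 2023) | $\sqrt{2I}$ |
| Best generic change of measure | $\sqrt{2\epsilon(1-\epsilon)I}+O(I)$ |
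| Theorem 3.2 | $\rho\sqrt{2\epsilon I}+4I$ |
| Theorem 3.2 at $\pi=1/2$ | $4I$ |

The reason for the gain is clearest at $\pi=1/2$. There, Cauchy's inequality is tight only if each unit has the same squared residual under every treatment. A biased assignment then cannot hide any error. Our proof uses the slack in Cauchy's inequality to pay for the change of measure.

The closed form is designed for small information. The next quantity is exact at all levels.

**Definition 3.4.** For $(a,b,s)\in[0,1]^3$, $\kappa>0$ and $\eta\in\mathbb R$, let

$$
\begin{aligned}
L(a,b,s)&=(1-s)(a+b)^2+s(1+b)^2,\\
Z_{\kappa,\eta}(a,b,s)&=q\,e^{-\pi\eta-\kappa b^2}+\pi e^{q\eta}\big((1-s)e^{-\kappa a^2}+se^{-\kappa}\big).
\end{aligned}
$$

The *error frontier* is

$$
\Psi_\pi(\epsilon,I)=\inf_{\gamma,\kappa>0,\ \eta\in\mathbb R}\ \max_{a,b,s\in[0,1]}\Big\{L(a,b,s)+\gamma\big(\kappa\epsilon+I+\log Z_{\kappa,\eta}(a,b,s)\big)\Big\}.\tag{3}
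$$

**Theorem 3.5** (Exact Mutual Information Bound)**.** *Every instance satisfies*

$$
\epsilon_{\rm PEHE}[f]\le D^2\,\Psi_\pi\big(\epsilon_{\rm F}[f]/D^2,\ {\rm MI}(\mathbf X;T)\big).\tag{4}
$$

*For all $\epsilon,I>0$, the supremum of $\epsilon_{\rm PEHE}[f]$ over instances with treated fraction $\pi$, $\epsilon_{\rm F}[f]\le D^2\epsilon$ and ${\rm MI}(\mathbf X;T)\le I$ equals $D^2\Psi_\pi(\epsilon,I)$. It is approached by strongly ignorable instances with finite $\mathcal X$ and $\mathcal T$. For $\mathcal T=\{0,1\}$, the same statements hold with $s=0$ in (3).*

*Proof.* See Appendix A.3. □

*Remark 3.6.* For $\epsilon,I>0$, the frontier lies below every valid bound that is nondecreasing in $\epsilon$ and $I$, including all those compared in Table 1. The proof also shows that worst-case units can be taken to have a simple form. Their residual is $-b$ under control, maximal on a fraction $s$ of the active treatments, and $a$ on the rest. Replacing each active treatment by an interval of doses gives the same worst case for continuous doses with a control group.

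**Corollary 3.7** (Sharp Order and Limits of Learning)**.** *For all $\epsilon,I>0$,*

$$
\frac1{10}\min\Big\{1,\frac{\epsilon+I}{\pi(1-\pi)}\Big\}\le\Psi_\pi(\epsilon,I)\le\min\Big\{4,\frac{2(\epsilon+I)}{\pi(1-\pi)}\Big\}.\tag{5}
$$

*Moreover, let $\mathcal X=\mathcal T=\{0,1,2,\dots\}$ and fix a predictor $f_0$. Let $\mathcal P$ consist of the strongly ignorable populations with treated fraction $\pi$, $|f_0-m|\le1$, $\epsilon_{\rm F}[f_0]\le\epsilon$ and ${\rm MI}(\mathbf X;T)\le I$. Then, for every $n$,*

$$
\inf_{\widehat f}\ \sup_{\mathcal P}\ \mathbb E\,\epsilon_{\rm PEHE}[\widehat f]=\Psi_\pi(\epsilon,I),
$$

*where $\widehat f$ may depend on $f_0$ and on $n$ independent observations.*

*Proof.* See Appendix A.4. □

We next consider predictors $f(\mathbf x,t)=g(\phi(\mathbf x),t)$ built on a feature map $\phi$.

**Corollary 3.8** (Bounds with Representation Learning)**.** *Suppose that $m(\mathbf x,t)$ depends on $\mathbf x$ only through $(\phi(\mathbf x),S(\mathbf x))$ for some statistic $S$. Then (2) and (4) hold with ${\rm MI}(\mathbf X;T)$ replaced by*

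$$
{\rm MI}(\phi(\mathbf X);T)+{\rm MI}(S(\mathbf X);T\mid\phi(\mathbf X)).
$$

*If $S$ can be taken constant, then for every $\alpha>4D^2$,*

$$
\epsilon_{\rm PEHE}[f]\le\frac1{\pi(1-\pi)}\Big(1+\frac{\rho^2D^2}{2(\alpha-4D^2)}\Big)\Big(\epsilon_{\rm F}[f]+\alpha\,{\rm MI}(\phi(\mathbf X);T)\Big).\tag{6}
$$

*Proof.* See Appendix A.5. □

*Remark 3.9.* The last factor in (6) is the population objective of MitNet, which Guo et al. (2023) obtain by dropping the square root for computational reasons. For a sufficient representation, that objective therefore controls the PEHE directly.

For an arbitrary $\phi$, the conditional information term cannot be omitted, as it is in their Corollary 3.5. Let $\mathbf X$ be a fair bit, let $T$ be binary with $\mathbb P[T\ne\mathbf X\mid\mathbf X]=\delta$, and let $m(\mathbf x,t)=B\,\mathbf 1\{t\neq\mathbf x\}$. With $\phi$ constant and $g=0$, we have ${\rm MI}(\phi(\mathbf X);T)=0$ and $\epsilon_{\rm F}=\delta B^2$, while $\epsilon_{\rm PEHE}=B^2$.

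## 4. Mutual Information Bounds without a Control Group

By (5), the factor $1/(1-\pi)$ is unavoidable under Assumption 2.2 alone. At $\pi=1$, the residual $\mathbf 1\{t=0\}$ has zero factual error and unit PEHE. Some regularity in the dose is therefore necessary. We impose none in the covariates.

Let $j=\lceil\beta\rceil-1$ for $\beta>0$. The Hölder ball $\mathcal H^\beta$ consists of the functions on $[0,1]^k$ whose partial derivatives of orders $0,\dots,j$ are bounded by $1$, and whose derivatives of order $j$ are $(\beta-j)$-Hölder with constant $1$.

**Assumption 4.1.** (*Smooth Dose Response*) $\mathcal T=[0,1]^k$, the law $\nu$ has a Lebesgue density with values in $[c_-,c_+]\subset(0,\infty)$, and $u_{\mathbf x}\in\mathcal H^\beta$ for every $\mathbf x$.

**Theorem 4.2** (Mutual Information Bound for Continuous Doses)**.** *Fix a treatment marginal as in Assumption 4.1, with $0<\pi\le1$. Put*

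$$
\theta_1=\frac{2\beta}{2\beta+k},\qquad\theta_2=\min\Big\{1,\frac{2\beta}k\Big\},
$$

$$
\mathcal R(\epsilon,I)=\frac{\epsilon+I}{\pi}+\min\Big\{\frac{\epsilon}{q},\ \epsilon^{\theta_1}\Big\}+\min\Big\{\frac{I}{q^{1-\theta_2}},\ I^{\theta_2}\Big\},\tag{7}
$$

*where each minimum equals its second entry if $q=0$. For $\epsilon,I>0$, let $W$ be the supremum of $\epsilon_{\rm PEHE}[f]/D^2$ over instances with this marginal that satisfy Assumption 4.1, $\epsilon_{\rm F}[f]\le D^2\epsilon$ and ${\rm MI}(\mathbf X;T)\le I$. Then*

$$
c\min\{1,\mathcal R(\epsilon,I)\}\le W\le C\min\{1,\mathcal R(\epsilon,I)\},
$$

*where $c,C>0$ depend only on $\beta,k,c_-,c_+$.*

*Proof.* See Appendix A.6. □

*Remark 4.3.* With no control group and $\epsilon,I\le1$, the sharp order is

$$
\epsilon^{2\beta/(2\beta+k)}+I^{\min\{1,\,2\beta/k\}}.
$$

The information always has the better exponent, and it enters linearly exactly when $\beta\ge k/2$. Changing measure first and then interpolating to dose zero gives only $(\epsilon+I)^{2\beta/(2\beta+k)}$. For $\beta=k=1$, that route yields $I^{2/3}$, or $I^{1/3}$ with Pinsker's inequality, while the true order is $I$. The exponents differ because hiding a residual costs information in proportion to the probability of its support, regardless of its height.

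## 5. Related Work

**Error bounds for HTE.** Bounds based on integral probability metrics were developed by Shalit et al. (2017) and Johansson et al. (2022), and extended to dosages by Bellot et al. (2022). The closest work is Guo et al. (2023), whose setting we adopt. Kazemi & Ester (2024) and Tang et al. (2026) bound counterfactual risk by factual risk plus a multiple of $\sqrt{\rm MI}$. Csillag et al. (2024) use the $\chi^2$ divergence and the variance of the loss. Their bounds take different inputs and also cover other losses and hidden confounding. To our knowledge, the exact worst-case PEHE, the coefficient $\rho$ and the information exponent in Theorem 4.2 have not been determined before.

**Change of measure.** Fast-rate consequences of the Bernoulli KL inequality are standard in PAC-Bayesian analysis (Seeger, 2002; McAllester, 2003). Wang & Mao (2024) obtain fast rates in domain adaptation, and Liu et al. (2026) show that the Bernoulli reduction is optimal for transferring event probabilities. Our Lemma A.1 collects pointwise forms of familiar inequalities, including variance-sensitive ones of the kind used by Talebi & Maillard (2018). The new step in Theorem 3.2 is a decomposition of the squared residual that couples these inequalities to the treatment contrast.

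**Extremal problems in information theory.** The duality behind Theorem 3.5 is that of rate-distortion theory (Berger, 1971; Csiszár, 1974), with the treatment as the source and the residual curve as its reproduction. Finite-dimensional reductions for sharp divergence inequalities appear in Guntuboyina et al. (2014). Specific to our problem are the reduction to three-valued residual curves and their realization with overlap.

**Representations and black-box predictors.** The bias caused by lossy representations is known and is studied by Melnychuk et al. (2024). Remark 3.9 is a simple example of it. The minimax formulation in Corollary 3.7 follows the structure-agnostic viewpoint of Balakrishnan et al. (2023).

## 6. Discussion

**Scope of Optimality.** Our bounds are optimal given the treated fraction, the residual range, the factual error and the mutual information. Further knowledge of the propensities or the outcome model can give smaller bounds. The constant $4$ in (2) is the best that works for all $\pi$, but for a given imbalance the proof yields the smaller value $\rho+(2-\rho)^3/2$.

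**Estimation Issues.** Like (1), our inequalities involve population quantities. A numerical certificate needs an upper bound on the mutual information, whereas neural estimators of Donsker-Varadhan type target a lower bound. We do not address this estimation problem, and we report no experiments.

## 7. Conclusion

We determined the exact worst-case error of HTE estimation in terms of factual error and mutual information, and gave a closed-form bound with optimal constants. For smooth dose responses, we obtained sharp orders that remain informative as the control group disappears.

## A. Mathematical Proofs

### A.1. Notation and Auxiliary Lemmas

By rescaling we take $D=1$. We write $\mathbb E_\mu$ for expectation over $T\sim\mu_T$ and set

$$
\Lambda(r)=r\log r-r+1\ge0,\qquad \ell(u)=\mathbb E_\nu[(u(T)-u(0))^2].
$$

Since the mutual information is finite, $\mu_{T\mid\mathbf X=\mathbf x}$ has a density $r_{\mathbf x}$ with respect to $\mu_T$ for almost every $\mathbf x$. Put

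$$
F_{\mathbf x}=\mathbb E_\mu[r_{\mathbf x}u_{\mathbf x}^2],\qquad K_{\mathbf x}=\mathbb E_\mu[\Lambda(r_{\mathbf x})]={\rm KL}(\mu_{T\mid\mathbf X=\mathbf x}\,\|\,\mu_T).
$$

Then

$$
\epsilon_{\rm PEHE}=\mathbb E\,\ell(u_{\mathbf X}),\qquad\epsilon_{\rm F}=\mathbb EF_{\mathbf X},\qquad{\rm MI}(\mathbf X;T)=\mathbb EK_{\mathbf X}.\tag{8}
$$

We drop the subscript when the unit is fixed.

**Lemma A.1.** *For $r\ge0$ and $|y|<3$:*

*(i) $|1-r|\le\sqrt{2r\Lambda(r)}+\Lambda(r)$;*

*(ii) $(r-1)y\le\Lambda(r)+\dfrac{y^2}{2(1-|y|/3)}$;*

*(iii) $1\le2r+2\Lambda(r)$ and $\Lambda(r)\le(r-1)^2$.*

*Proof.* (i) For $r\ge1$, we have $\Lambda(1)=\Lambda'(1)=0$ and $\Lambda''\ge1/r$ on $[1,r]$. Hence $\Lambda(r)\ge(r-1)^2/(2r)$. On $(0,1]$, the function $2\Lambda(r)-r\log^2r$ has derivative $-\log^2r$ and vanishes at $1$, so it is nonnegative. Thus $1-r-\Lambda(r)=-r\log r\le\sqrt{2r\Lambda(r)}$. The case $r=0$ follows by continuity.

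(ii) The maximum of $ry-\Lambda(r)$ over $r$ is $e^y-1$, so $(r-1)y\le\Lambda(r)+e^y-1-y$. Now bound the exponential series using $n!\ge2\cdot3^{n-2}$ for $n\ge2$.

(iii) Use $r+\Lambda(r)=1+r\log r\ge1-1/e$ and $\log r\le r-1$. □

**Lemma A.2** (Two-Group Instances)**.** *Fix $\mu_T$, a curve $u$ with $|u|\le1$, a number $w\in(0,1/2]$, and a function $\zeta$ with $\mathbb E_\mu\zeta=0$ and $\sup|\zeta|<1$. There is a strongly ignorable instance with marginal $\mu_T$ and residual curves in $\{u,0\}$ such that*

$$
\epsilon_{\rm PEHE}=w\,\ell(u),\qquad\epsilon_{\rm F}=w\,\mathbb E_\mu[(1-\zeta)u^2],\qquad 0\le{\rm MI}-w\,\mathbb E_\mu\Lambda(1-\zeta)\le2w^2\,\mathbb E_\mu\zeta^2.
$$

*In particular, $\epsilon_{\rm PEHE}=w\,\ell(u)$ is attainable in each of the following ways:*

*(a) with ${\rm MI}=0$ and $\epsilon_{\rm F}=w\,\mathbb E_\mu u^2$;*

*(b) with ${\rm MI}\le4wy$ and arbitrarily small $\epsilon_{\rm F}$, provided $u$ vanishes outside a set $E$ with $y=\mu_T(E)\le1/2$.*

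*Proof.* Let $\mathbf X\sim{\rm Ber}(w)$ and set

$$
(u_1,r_1)=(u,\,1-\zeta),\qquad(u_0,r_0)=\Big(0,\ 1+\frac{w}{1-w}\zeta\Big).
$$

The two densities are positive and average to $1$. The formulas follow from (8), because Lemma A.1(iii) gives $(1-w)K_0\le2w^2\mathbb E_\mu\zeta^2$. The same lemma gives ${\rm MI}\le2w\,\mathbb E_\mu\zeta^2$.

For (a), take $\zeta=0$. For (b), take $\zeta=(1-\delta)(\mathbf 1_E-y)/(1-y)$ with $\delta\in(0,1)$. Then $\mathbb E_\mu\zeta^2\le y/(1-y)\le2y$ and $\epsilon_{\rm F}\le\delta$. □

### A.2. Proof of Theorem 3.2

We first prove that every unit satisfies

$$
\pi q\,\ell(u)\le F+\rho\sqrt{2FK}+\Big(\rho+\frac{(2-\rho)^3}2\Big)K.\tag{9}
$$

The coefficient of $K$ is convex in $\rho\in[0,1]$ with endpoint values $4$ and $3/2$, so it is at most $4$. Averaging (9) and using $\mathbb E\sqrt{F_{\mathbf X}K_{\mathbf X}}\le\sqrt{\epsilon_{\rm F}\,{\rm MI}}$ then gives (2).

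*Proof.* Let $\omega=\max\{\pi,q\}$, so that $1/\omega=2-\rho$ and $1-\rho=\min\{\pi,q\}/\omega$. Write $a(t)=|u(t)|$ and $b=a(0)$.

**Step 1: the slack in Cauchy's inequality.** The identity $\pi q(a+b)^2=\pi a^2+qb^2-(\pi a-qb)^2$ gives

$$
\pi q\,\ell(u)\le\mathbb E_\mu[a^2]-\mathbb E_\nu[(\pi a-qb)^2].\tag{10}
$$

Define

$$
\xi=\begin{cases}\min\{b,1-\rho\},&\pi\le1/2,\\ \max\{b-\rho,0\},&\pi>1/2,\end{cases}\qquad J=[\xi,\xi+\rho],\qquad\Delta(t)={\rm dist}(a(t),J).
$$

In both cases $b\in J\subset[0,1]$, so $\Delta(0)=0$. We claim that

$$
|\pi a-qb|\ge\omega\Delta.\tag{11}
$$

If $\pi>1/2$, then $\pi a-qb=\omega(a-(1-\rho)b)$ and $(1-\rho)b\in[\xi,b]\subset J$, which proves (11).

If $\pi\le1/2$, then $\pi a-qb=\omega((1-\rho)a-b)$. For $a<\xi$ we have $b-(1-\rho)a\ge\xi-a=\Delta$. For $a>\xi+\rho$ we must have $\xi<1-\rho$, so $\xi=b$ and $(1-\rho)a-b\ge a-\rho-\xi=\Delta$. For $a\in J$ there is nothing to prove.

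**Step 2: splitting the squared residual.** Let $U$ be the projection of $a^2-\xi(\xi+\rho)$ onto the interval $[-\rho a,\rho a]$, and define $G$ by

$$
a^2-\xi(\xi+\rho)=U+G.
$$

We use the factorizations

$$
\begin{aligned}
a^2-\xi(\xi+\rho)-\rho a&=(a+\xi)(a-\xi-\rho),\\
a^2-\xi(\xi+\rho)+\rho a&=(a-\xi)(a+\xi+\rho).
\end{aligned}
$$

They show that $G=0$ for $a\in J$, that $G=\Delta(2a-\rho-\Delta)$ for $a>\xi+\rho$, and that $-G=\Delta(2\xi+\rho-\Delta)$ for $a<\xi$. Since $a\le1$ and $\xi\le1-\rho$,

$$
|U|\le\rho a,\qquad|G|\le\Delta(2-\rho-\Delta)=\frac\Delta\omega(1-\omega\Delta).\tag{12}
$$

Because $\mathbb E_\mu[1-r]=0$, constants do not affect the change of measure, and

$$
\mathbb E_\mu[a^2]-F=\mathbb E_\mu[(1-r)U]+\mathbb E_\mu[(1-r)G].\tag{13}
$$

**Step 3: bounding the two parts.** Lemma A.1(i), the Cauchy-Schwarz inequality and $a\le1$ give

$$
\mathbb E_\mu[(1-r)U]\le\rho\,\mathbb E_\mu\big[a\sqrt{2r\Lambda(r)}\big]+\rho K\le\rho\sqrt{2FK}+\rho K.\tag{14}
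$$

For the second part, put $c=1/(2\omega^3)=(2-\rho)^3/2$ and $y=-G/c$. By (12), $|y|\le2\omega^2\Delta$, so $|y|/3\le\omega\Delta<1$. Lemma A.1(ii) and (12) give

$$
(1-r)G\le c\Lambda(r)+\frac{\omega^3G^2}{1-\omega\Delta}\le c\Lambda(r)+\omega\Delta^2.
$$

Using $\Delta(0)=0$, $\pi\le\omega$ and (11), we obtain

$$
\mathbb E_\mu[(1-r)G]\le cK+\pi\omega\,\mathbb E_\nu[\Delta^2]\le cK+\mathbb E_\nu[(\pi a-qb)^2].\tag{15}
$$

Substituting (13)–(15) into (10) cancels the slack and proves (9).

**Step 4: optimality.** Suppose the bound holds with $(c_1,c_2,c_3)$. Apply it to the instance of Lemma A.2, divide by $w$, and let $w\to0$. For every admissible $u$ and $\zeta$ this gives

$$
\pi q\,\ell(u)\le c_1F+c_2\sqrt{2FK}+c_3K,\qquad F=\mathbb E_\mu[(1-\zeta)u^2],\quad K=\mathbb E_\mu\Lambda(1-\zeta).\tag{16}
$$

Write $N=\mathbb E_\mu u^2$ and $v={\rm Var}_\mu(u^2)$.

First take $\mathcal T=\{0,1\}$, $u(1)=q/\omega$ and $u(0)=-\pi/\omega$. Then $\pi q\,\ell(u)=N=\pi q/\omega^2$ and $v=\rho^2N$. The choice $\zeta=0$ yields $c_1\ge1$.

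Next let $c_1=1$ and $\rho>0$, and take $\zeta=\delta(u^2-N)$ for small $\delta>0$. Then $F=N-\delta v$ and $K=\delta^2v/2+O(\delta^3)$. Inequality (16) becomes $\delta v\le c_2\delta\sqrt{Nv}+O(\delta^2)$, so $c_2\ge\rho$.

Finally let $\pi=1/2$ and $(c_1,c_2)=(1,0)$. Give the treatments $0,1,2$ probabilities $\frac12,\frac{1-s}2,\frac s2$ and residuals $-1,1,1-\delta$. For fixed $s\in(0,1)$,

$$
\pi q\,\ell(u)=N-\frac{s\delta^2}4,\qquad v=s(2-s)\delta^2+O(\delta^3).
$$

With $\zeta=(u^2-N)/4$ we get $F=N-v/4$ and $K=v/32+O(\delta^3)$. Letting $\delta\to0$ in (16) gives $c_3\ge8-8/(2-s)$. Letting $s\to0$ gives $c_3\ge4$. □

### A.3. Proof of Theorem 3.5

The first lemma reduces an arbitrary residual curve to three values.

**Lemma A.3.** *Let $\kappa>0$, $b\in[0,1]$, and let $A$ be a random variable in $[0,1]$. There are $a,s\in[0,1]$ such that*

$$
\mathbb Ee^{-\kappa A^2}=(1-s)e^{-\kappa a^2}+se^{-\kappa},\qquad\mathbb E(A+b)^2\le L(a,b,s).
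$$

*Proof.* Define a continuous function $H$ on $[e^{-\kappa},1]$ by $H(e^{-\kappa z^2})=(z+b)^2$ for $z\in[0,1]$. For $z>0$,

$$
H'(e^{-\kappa z^2})=-\frac1\kappa\exp\big(\log(1+b/z)+\kappa z^2\big).
$$

The exponent is convex in $z$, so it is first nonincreasing and then nondecreasing. Since $e^{-\kappa z^2}$ decreases in $z$, there is a point $y_*$ such that $H$ is convex on $[e^{-\kappa},y_*]$ and concave on $[y_*,1]$. Either interval may be a single point.

We modify the law of $e^{-\kappa A^2}$ twice. First, split each value in $(e^{-\kappa},y_*)$ between the two endpoints while keeping its mean. Second, move all mass in $[y_*,1]$ to its conditional mean. Both operations preserve the overall mean, and by Jensen's inequality neither decreases the expectation of $H$. The resulting law is supported on $e^{-\kappa}$ and at most one other point, which we write as $e^{-\kappa a^2}$. □

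*Proof of the upper bound.* Fix $\gamma,\kappa>0$ and $\eta$, and put $h(t)=\eta(\mathbf 1\{t\ne0\}-\pi)$. For a fixed unit, apply Lemma A.3 with $b=|u(0)|$ and $A=|u(T)|$, where $T\sim\nu$. This yields $(a,b,s)$ with

$$
\ell(u)\le L(a,b,s),\qquad\mathbb E_\mu e^{h-\kappa u^2}=Z_{\kappa,\eta}(a,b,s).
$$

The Donsker-Varadhan inequality states that $\mathbb E_P\psi\le{\rm KL}(P\|Q)+\log\mathbb E_Qe^\psi$ for bounded $\psi$. With $\psi=h-\kappa u^2$ it gives

$$
0\le\log Z_{\kappa,\eta}(a,b,s)+\kappa F+K-\mathbb E_\mu[rh].
$$

Therefore

$$
\ell(u)\le\max_{[0,1]^3}\{L+\gamma\log Z_{\kappa,\eta}\}+\gamma\big(\kappa F+K-\mathbb E_\mu[rh]\big).
$$

Average over $\mathbf X$, use (8) and $\mathbb Eh(T)=0$, and take the infimum over $\gamma,\kappa,\eta$. This proves (4). Since $\Psi_\pi$ is nondecreasing in both arguments, it also bounds the stated supremum. For binary treatments $A$ is constant, so $s=0$ suffices. □

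*Proof of the lower bound.* A *type* consists of $a,b\in[0,1]$, a rational $s\in(0,1)$, and a strictly positive probability vector $\mathbf w=(w_0,w_1,w_2)$. Associate with it the vector $(L,F,K,p)$, where $L=L(a,b,s)$ and

$$
F=w_0b^2+w_1a^2+w_2,\qquad K={\rm KL}\big(\mathbf w\,\|\,(q,\pi(1-s),\pi s)\big),\qquad p=1-w_0.
$$

Let $\mathcal C$ be the convex hull of these vectors.

**Step 1: realization.** Consider a finite mixture of types whose average $p$ equals $\pi$. Let $M$ be a common denominator of their values of $s$, and take $\mathcal T=\{0,1,\dots,M\}$. The covariate consists of a type drawn from the mixture and an independent uniform index $i\in\{1,\dots,M\}$.

Let $E$ be the cyclic interval of $sM$ active treatments that starts at $i$. Give the three sets $\{0\}$, $\{1,\dots,M\}\setminus E$ and $E$ the residuals $-b$, $a$ and $1$. Give them conditional probabilities $w_0,w_1,w_2$, spread uniformly within each set.

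By cyclic symmetry, every active treatment has marginal probability $\pi/M$. Each unit therefore has $\ell(u)=L$, $F_{\mathbf x}=F$ and $K_{\mathbf x}=K$, and all propensities are positive. By (8), every point $(L,F,K,\pi)\in\mathcal C$ is realized by a finite, strongly ignorable instance with $(\epsilon_{\rm PEHE},\epsilon_{\rm F},{\rm MI})=(L,F,K)$.

**Step 2: a supporting hyperplane.** Define

$$
V(\epsilon',I',p)=\sup\{L:(L,F,K,p)\in\mathcal C,\ F\le\epsilon',\ K\le I'\},
$$

with $\sup\emptyset=-\infty$, and let $V_0=V(\epsilon,I,\pi)$. By Step 1, it suffices to prove $V_0\ge\Psi_\pi(\epsilon,I)$.

The function $V$ is concave, at most $4$, and nondecreasing in its first two arguments. It is also finite near $(\epsilon,I,\pi)$. Indeed, the type with $a=b=0$ and $\mathbf w=(1-p,p(1-s),ps)$ has $F=ps$ and $K={\rm KL}({\rm Ber}(p)\|{\rm Ber}(\pi))$, and both are small when $s$ and $|p-\pi|$ are small.

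A proper concave function has a supergradient at every interior point of its domain (Rockafellar, 1970, Theorem 23.4). Hence there are $\lambda_0,\gamma_0\ge0$ and $\eta_0\in\mathbb R$ such that every type satisfies

$$
L\le V(F,K,p)\le V_0+\lambda_0(F-\epsilon)+\gamma_0(K-I)+\eta_0(p-\pi).
$$

For $\delta>0$, put $\gamma=\gamma_0+\delta$, $\kappa=(\lambda_0+\delta)/\gamma$ and $\eta=-\eta_0/\gamma$. Since $F,K\ge0$,

$$
L\le V_0+\delta(\epsilon+I)+\gamma\big(\kappa F+K-\eta(p-\pi)-\kappa\epsilon-I\big).\tag{17}
$$

**Step 3: the extremal assignment.** Given $(a,b,s)$, choose

$$
\mathbf w=\frac{1}{Z_{\kappa,\eta}(a,b,s)}\Big(qe^{-\pi\eta-\kappa b^2},\ \pi(1-s)e^{q\eta-\kappa a^2},\ \pi se^{q\eta-\kappa}\Big).
$$

Substitution into the definition of $K$ gives $\kappa F+K-\eta(p-\pi)=-\log Z_{\kappa,\eta}(a,b,s)$. Thus (17) becomes

$$
L(a,b,s)+\gamma\big(\kappa\epsilon+I+\log Z_{\kappa,\eta}(a,b,s)\big)\le V_0+\delta(\epsilon+I).
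$$

By continuity this holds on all of $[0,1]^3$. Hence $\Psi_\pi(\epsilon,I)\le V_0+\delta(\epsilon+I)$, and we let $\delta\to0$.

For binary treatments, run the same three steps with $s=0$ and $M=1$, deleting the coordinate $w_2$. □

### A.4. Proof of Corollary 3.7

*Proof.* By Lemma A.1(iii) and $|u|\le1$, every unit satisfies

$$
\mathbb E_\mu u^2\le2(F+K).\tag{18}
$$

Together with (10), $\ell(u)\le4$ and Theorem 3.5, this gives the upper bound in (5).

For the lower bound, take binary treatments and let $u$ be the indicator of a least likely arm. Its probability is $y=\min\{\pi,q\}\le2\pi q$, and $\ell(u)=1$. Apply Lemma A.2(a) with $w=\min\{1/2,\epsilon/y\}$, and Lemma A.2(b) with $w=\min\{1/2,I/(4y)\}$. The claim follows from $\max\{\epsilon,I/4\}\ge(\epsilon+I)/5$.

For the minimax statement, the estimator $\widehat f=f_0$ gives the upper bound. Conversely, take a finite instance from Theorem 3.5, with residual curves $u_{\mathbf x}$ and PEHE $R$. Append to its covariate an independent index $i$, uniform on $\{1,\dots,M\}$, and relabel the covariate values as integers. Draw independent uniform signs $\sigma_1,\dots,\sigma_M$ and set

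$$
m((\mathbf x,i),t)=f_0((\mathbf x,i),t)-\sigma_iu_{\mathbf x}(t),
$$

with $m=f_0$ off the support and with noiseless outcomes. Every choice of signs gives a population in $\mathcal P$.

The index of a fresh unit is absent from the sample with probability at least $1-n/M$, independently of its coordinate $\mathbf x$. On that event its sign remains uniform given the sample. Any estimate of its effect at $t$ then has conditional mean squared error at least $(u_{\mathbf x}(t)-u_{\mathbf x}(0))^2$. The risk averaged over the signs is therefore at least $(1-n/M)R$. Let $M\to\infty$ and then $R\to\Psi_\pi(\epsilon,I)$. □

### A.5. Proof of Corollary 3.8

*Proof.* The residual depends on $\mathbf X$ only through $\mathbf X'=(\phi(\mathbf X),S(\mathbf X))$. Replacing $\mathbf X$ by $\mathbf X'$ leaves $\pi$, $\epsilon_{\rm F}$ and $\epsilon_{\rm PEHE}$ unchanged. Apply Theorems 3.2 and 3.5 to $\mathbf X'$, and expand ${\rm MI}(\mathbf X';T)$ by the chain rule. Inequality (6) follows from

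$$
\rho D\sqrt{2\epsilon I}\le\frac{\rho^2D^2}{2(\alpha-4D^2)}\,\epsilon+(\alpha-4D^2)I.\qquad\square
$$

### A.6. Proof of Theorem 4.2

In this subsection, constants depend only on $\beta,k,c_-,c_+$. We first show that a residual at dose zero must persist over a set of nearby doses.

**Lemma A.4.** *There is $c_0\in(0,1]$ such that every $u\in\mathcal H^\beta$ with $b=|u(0)|>0$ satisfies $\nu\{|u|\ge c_0b\}\ge c_0b^{k/\beta}$.*

*Proof.* Let $P$ be the Taylor polynomial of $u$ at $0$ of degree $\lceil\beta\rceil-1$. There is $C_1\ge1$ such that $|u-P|\le C_1h^\beta$ on $[0,h]^k$ for all $h\le1$.

By equivalence of norms in finite dimension, there is $\tau\in(0,1/2]$ such that $\|Q\|_1\ge2\tau\|Q\|_\infty$ on $[0,1]^k$ for all polynomials $Q$ of at most that degree. Consequently $|Q|\ge\tau\|Q\|_\infty$ on a set of Lebesgue measure at least $\tau$.

Apply this to $Q(t)=P(ht)$ with $h=(\tau b/(2C_1))^{1/\beta}\le1$, noting that $\|Q\|_\infty\ge b$. We find that $|u|\ge\tau b/2$ on a set of $\nu$-measure at least $c_-\tau h^k$. □

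*Proof of the upper bound.* Fix a unit with $b=|u(0)|>0$, and let $E=\{|u|\ge c_0b\}$. This set contains $0$, so Lemma A.4 gives

$$
\mu_T(E)\ge q+\pi c_0b^{k/\beta}\ge c_0\max\{q,b^{k/\beta}\}.
$$

On the other hand, Lemma A.1(iii) and Markov's inequality give

$$
\mu_T(E)\le2\,\mathbb E_\mu[r\mathbf 1_E]+2K\le\frac{2F}{c_0^2b^2}+2K.
$$

With $C_2=4/c_0^3$, at least one of the following inequalities therefore holds:

$$
b^2\max\{q,b^{k/\beta}\}\le C_2F,\qquad\max\{q,b^{k/\beta}\}\le C_2K.
$$

In the first case, $b^2\le C_2\min\{F/q,F^{\theta_1}\}$. In the second case, $b\le1$ gives $b^2\le b^{\theta_2k/\beta}\le(C_2K)^{\theta_2}$. If $q>0$, then $C_2K\ge q$ shows that this is also at most $C_2K/q^{1-\theta_2}$. In all cases, including $b=0$,

$$
b^2\le C_2\min\{F/q,\,F^{\theta_1}\}+C_2\min\{K/q^{1-\theta_2},\,K^{\theta_2}\}.\tag{19}
$$

By (18), we also have $\ell(u)\le2b^2+2\mathbb E_\nu u^2\le2b^2+4(F+K)/\pi$. Both minima in (19) are concave and nondecreasing. Jensen's inequality and (8) thus give $W\le C\,\mathcal R(\epsilon,I)$. Finally, $W\le4$. □

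*Proof of the lower bound.* It suffices to prove $W\ge c\min\{1,z\}$ for each of the three summands $z$ in (7).

Fix a smooth function $\psi:\mathbb R^k\to[0,1]$ supported in $(-1,1)^k$ with $\psi(0)>0$. Scale it so that $t\mapsto h^\beta\psi((t-t_0)/h)$ lies in $\mathcal H^\beta$ for all $t_0$ and all $h\le1$. Fix $h_0\le1/4$ with $c_+(2h_0)^k\le1/4$.

**First summand.** Take $u(t)=h_0^\beta\psi((t-t_0)/h_0)$, where $t_0$ is the center of the cube. Then $u(0)=0$, $\ell(u)\ge c$, and $u$ vanishes outside a set of $\mu_T$-measure at most $\pi/4$. Apply Lemma A.2(a) with $w=\min\{1/2,\epsilon/\pi\}$, and Lemma A.2(b) with $w=\min\{1/2,I/\pi\}$. The better of the two instances gives $W\ge c\min\{1,(\epsilon+I)/\pi\}$.

For the other summands we use $u_h(t)=h^\beta\psi(t/h)$ with $h\le h_0$. This curve vanishes outside $E_h=[0,h]^k$, and

$$
\mu_T(E_h)\le q+\tfrac14(h/h_0)^k,\qquad\ell(u_h)\ge\tfrac34\psi(0)^2h^{2\beta}.
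$$

**Second summand.** Let $v=\min\{1,\epsilon/q,\epsilon^{\theta_1}\}$, and choose $h$ with $(h/h_0)^{2\beta}=v$. Lemma A.2(a) with $w=1/2$ gives an instance with ${\rm MI}=0$,

$$
\epsilon_{\rm F}\le\tfrac12\big(vq+v^{1/\theta_1}\big)\le\epsilon,\qquad\epsilon_{\rm PEHE}\ge cv.
$$

**Third summand.** If $q>1/4$ or $\theta_2=1$, this summand is at most $4I$ and is covered by the first. Otherwise $\theta_2=2\beta/k<1$, and we put

$$
I'=\min\{1,I\},\qquad v=\max\{q,I'\},\qquad(h/h_0)^k=v,\qquad w=\frac{I'}{5v}.
$$

Then $\mu_T(E_h)\le\min\{1/2,5v/4\}$. Lemma A.2(b) gives an instance with $\epsilon_{\rm F}\le\epsilon$, ${\rm MI}\le I'$ and

$$
\epsilon_{\rm PEHE}\ge c\,I'v^{\theta_2-1}\ge c\min\Big\{1,\ \frac{I}{q^{1-\theta_2}},\ I^{\theta_2}\Big\}.\qquad\square
$$
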